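# Time-Inconsistent Control of Degenerate Volatility: Mixed Open-Loop Equilibria Exist under Compact Constraints and Risk Aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study open-loop equilibria in the sense of Hu, Jin and Zhou when the control enters a possibly degenerate volatility. The dimension and the horizon are arbitrary, the coefficients may depend measurably on the Brownian path, and the criterion is a smooth function of possibly infinitely many conditional expectations. The action set is compact and convex, the dynamics are affine in the action, and the running cost is convex in it. We prove that the associated flow of forward–backward stochastic differential equations has a solution in mixed controls, that is, with public randomization on an enlarged space. Suppose also that, in the state variables whose volatility is affected by the control, the dynamics are affine and the criterion is risk averse. Then these solutions are exactly the equilibria, with the equilibrium inequality required at almost every time. Moreover, the games among finitely many selves have pure approximate equilibria on the original Brownian space, and all limits of such approximate equilibria are equilibria. Examples show that neither randomization nor risk aversion can be dropped.

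## 1. Introduction

A plan that is optimal today need not remain so tomorrow if the criterion involves a variance, a distorted probability, a non-exponential discount or the present state. Following Strotz [14], one then treats the controller's successive selves as players and looks for an equilibrium. The first question about such a notion is whether it exists.

Hu, Jin and Zhou [8] defined equilibrium among open-loop controls: no self can gain from a brief change of action while the later controls are held fixed as processes. For linear–quadratic (LQ) problems they reduced this requirement to a flow of forward–backward stochastic differential equations (FBSDEs) with a constraint on the diagonal. They solved the flow for a scalar state with deterministic coefficients, under further conditions, and for a mean–variance model. They left open its general solvability, and the extensions to nonlinear problems and to probability distortion.

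Necessity of the diagonal condition and uniqueness in those models were obtained in [9]; see also [15]. Hamaguchi [6] solved nonlinear flows on short horizons, without the diagonal martingale integrand that a controlled volatility brings in. Nguwi and Privault [12], whose work is closest to ours in method, construct relaxed equilibria for a class of mean-field problems from $n$-person games, taking limits of measures on time and actions. For feedback equilibria in Markovian models, Wang, Yu, Zhang and Zhou [16] treat drift control with nondegenerate noise, and Lü, Ma and Wang [10] treat controlled, uniformly elliptic volatility with smooth data. Degenerate equilibrium HJB equations are studied in [18]. We know of no general existence theorem for open-loop equilibria with controlled, degenerate volatility and random coefficients, which is the setting of [8] and of portfolio selection.

In that setting there is no parabolic smoothing, and the equilibrium condition multiplies the control by a martingale integrand. Along an approximating sequence both factors converge only weakly.

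In this paper we overcome this difficulty when the action set is compact and convex, the dynamics are affine in the action, and the running cost is convex in it. Under the smoothness and growth conditions of Section 2, we prove the following.

1. The flow of FBSDEs has a solution in mixed controls, in every dimension and on every horizon.
2. If the dynamics are affine and the criterion is risk averse in the variables whose volatility the control affects, these solutions are exactly the equilibria. Fully nonlinear dynamics are allowed when the derivatives of the data are bounded and the control cost is sufficiently convex.
3. Under the first condition in item 2, pure approximate equilibria exist in the Brownian filtration, and all their limits are equilibria.
4. Pure equilibria can fail to exist on every probability space. In a one-parameter family of problems with a given smooth loss function, mixed equilibria exist throughout the family if and only if the loss is convex.

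The proof rests on three steps. We replace the flow by one Hilbert-valued adjoint equation. We then express the diagonal condition through a forward equation, from which the martingale integrand has disappeared. Finally, we resample the Brownian motion to show that a self gains little from information finer than a finite partition.

Several ingredients are borrowed. Spike variations and duality are those of the maximum principle [13, 8]. Games among finitely many selves appear in [17, 12], and martingale measures come from [5]. Quantizing the noise and enlarging the filtration in the limit follows Carmona, Delarue and Lacker [3]. Public randomization restores existence in discrete-time games [7], and our notion of risk aversion is Machina's concavity of local utilities [11].

The rest of the paper is arranged as follows. Section 2 formulates the problem and Section 3 characterizes equilibria. Section 4 studies limits of controls, and Section 5 proves existence. Section 6 gives applications, Section 7 gives counterexamples, and Section 8 concludes.

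## 2. Problem Setting

Fix $T>0$, $x_0\in\mathbb R^n$ and a separable Hilbert space $\mathbb H$. Let $U$ be a nonempty compact convex metrizable subset of a locally convex Hausdorff space. The data are Borel functions
$$b(t,w,x,u),\ \sigma^j(t,w,x,u)\in\mathbb R^n\ \ (1\le j\le d),\qquad \ell(t,w,x,u),\ g(w,x)\in\mathbb H,\qquad F(t,w,x,y)\in\mathbb R,$$
where $w\in C([0,T];\mathbb R^d)$, $x\in\mathbb R^n$, $u\in U$ and $y\in\mathbb H$. At time $t$ they depend on $w$ only through its restriction to $[0,t]$. We evaluate $w$ at the Brownian path and omit it. For a probability measure $q$ on $U$, write $q[\varphi]=\int_U\varphi(u)\,q(du)$.

A *mixed control* $\mathfrak u=(q,M)$ lives on a filtered probability space satisfying the usual conditions. It consists of a progressively measurable process $q$ of probability measures on $U$ and of continuous $\mathbb R^d$-valued martingales $M(\varphi)$, $\varphi\in C(U)$, null at zero, such that
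$$\langle M^i(\varphi),M^j(\psi)\rangle_t=\delta_{ij}\int_0^tq_s[\varphi\psi]\,ds .\tag{2.1}$$
Thus $W=M(1)$ is a Brownian motion in this filtration. Integrals $\int\!\!\int Z_s(u)M^j(du,ds)$ are defined by isometry [5]. Every square integrable martingale is a sum of such integrals and a martingale orthogonal to $M$.

One may think of $q_t$ as a public lottery that recommends the action at time $t$. The control is *pure* if $q_t=\delta_{u_t}$, in which case $M(\varphi)=\int\varphi(u_s)dW_s$. It is *Brownian* if, in addition, the filtration is the one generated by $W$.

The state and the cost of the self at time $t$ are
$$dX_s=q_s[b(s,X_s,u)]\,ds+\sum_j\int_U\sigma^j(s,X_s,u)M^j(du,ds),\qquad X_0=x_0,\tag{2.2}$$
$$J(t;\mathfrak u)=F(t,X_t,Y_t),\qquad Y_t=\mathbb E_t\xi_t,\qquad \xi_t=g(X_T)+\int_t^Tq_s[\ell(s,X_s,u)]\,ds.\tag{2.3}$$
Finite-dimensional $\mathbb H$ covers the criteria of [8, 2]. Infinite-dimensional $\mathbb H$ allows dependence on the conditional law. It also covers smooth general discounting, by taking $\mathbb H=H^1(0,T)$ and $F(t,x,y)=y(t)$.

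We use the following assumptions, with a constant $L$.

**(A1)** The functions $b,\sigma$ are affine in $u$. Each $\phi\in\{b,\sigma,g,\ell\}$ is differentiable in $x$, and $\phi,\phi_x$ are continuous in $(x,u)$. We have $|b_x|+|\sigma_x|\le L$, $|\phi|+|\phi_x|\le L$ at $x=0$, and
$$|\phi_x(x)-\phi_x(x')|\le L(1+|x|+|x'|)^L|x-x'|.$$

**(A2)** The Fréchet derivative $F_y$ exists and is continuous in $(t,x,y)$. It satisfies $|F_y(t,x,0)|\le L(1+|x|)^L$ and
$$|F_y(t,x,y)-F_y(t,x,y')|\le L(1+|x|+|y|+|y'|)^L|y-y'|.$$

Fix a closed convex set $\mathcal Y\subset\mathbb H$ that a.s. contains $\xi_t$ for every $t$ and every mixed control. One may take $\mathcal Y=\mathbb H$. In the next two assumptions, $\lambda$ is any vector $F_y(t,\bar x,y)$ with $y\in\mathcal Y$, and $s\ge t$.

**(A3)** The function $u\mapsto\langle\lambda,\ell(s,x,u)\rangle$ is convex.

**(A4)** The state splits as $x=(x^{\rm d},x^{\rm v})$, either block being possibly empty, so that:

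- $b^{\rm d}$ does not depend on $x^{\rm v}$, and $\sigma^{\rm d}$ depends on neither $x^{\rm v}$ nor $u$;
- $b^{\rm v}$ and $\sigma^{\rm v}$ are affine in $x^{\rm v}$;
- $\langle\lambda,g(x)\rangle$ and $\langle\lambda,\ell(s,x,u)\rangle$ are convex in $x^{\rm v}$.

The last condition is risk aversion. Assumption (A4) is vacuous when $\sigma$ does not depend on $u$. No convexity of $F$ and no nondegeneracy of $\sigma$ is assumed. Conditions (A1)–(A3) are in force in Sections 3–5.

A *deviation* is a $U$-valued map $v_s(u)$, measurable for the product of the progressive and Borel $\sigma$-fields. Define $J(t;\mathfrak u^{t,\varepsilon,v})$ by replacing $u$ with $v_s(u)$ in $b,\sigma,\ell$ for $s\in[t,t+\varepsilon)$, keeping $q$ and $M$ fixed. For pure controls this includes every spike variation of [8] that stays in $U$.

**Definition 2.1.** A mixed control is an *equilibrium* if, for almost every $t\in[0,T)$, every deviation $v$ and every sequence $\varepsilon\downarrow0$,
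$$\liminf_{\varepsilon\downarrow0}\frac{J(t;\mathfrak u^{t,\varepsilon,v})-J(t;\mathfrak u)}{\varepsilon}\ge0\quad\text{a.s.}\tag{2.4}$$

Below, $C$ denotes a constant independent of the control, and $K_t$ denotes a quantity of the form $C(1+|X_t|)^C$. Both may change from line to line. Standard estimates give $\mathbb E_t\sup_{s\ge t}|X_s|^r\le K_t$ for each $r$.

## 3. Characterization of Equilibrium Controls

For $z\in\mathbb R^n$ and $\mathbf p\in\mathbb H^n$, put $z\cdot\mathbf p=\sum_iz_i\mathbf p_i$. Given a mixed control, define
$$\mathbf H_s(x,u,v)=b(s,x,v)\cdot\mathbf p_s+\sum_j\sigma^j(s,x,v)\cdot\mathbf k^j_s(u)+\ell(s,x,v),$$
where the $\mathbb H^n$-valued processes $\mathbf p,\mathbf k^j$ solve
$$d\mathbf p_s=-q_s[\partial_x\mathbf H_s(X_s,u,u)]\,ds+\sum_j\int_U\mathbf k^j_s(u)M^j(du,ds)+d\mathbf n_s,\qquad \mathbf p_T=g_x(X_T).\tag{3.1}$$
Here $\mathbf n$ is a martingale orthogonal to $M$.

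This linear equation has bounded coefficients. The usual contraction argument (see [4]), applied to each coordinate in an orthonormal basis of $\mathbb H$, gives a unique square integrable solution. Itô's formula for $|\mathbf p|^2$ yields
$$|\mathbf p_t|^2+\mathbb E_t\int_t^Tq_s[|\mathbf k_s|^2]\,ds\le C\,\mathbb E_t\Big[|g_x(X_T)|^2+\int_t^Tq_s[|\ell_x|^2]\,ds\Big]\le K_t.\tag{3.2}$$

Set
$$\lambda_t=F_y(t,X_t,Y_t),\qquad \Delta_s(x,u,v)=\mathbf H_s(x,u,v)-\mathbf H_s(x,u,u),\qquad\Delta_s(u,v)=\Delta_s(X_s,u,v).$$
Then $\lambda$ is right-continuous, $|\lambda_t|\le K_t$, and $|\Delta_s(u,v)|\le K_s(1+|\mathbf k_s(u)|)$. For $s\ge t$, the function $v\mapsto\langle\lambda_t,\Delta_s(u,v)\rangle$ is convex and vanishes at $v=u$.

For fixed $t$, the process $p(s;t)=\langle\lambda_t,\mathbf p_s\rangle$ solves the adjoint equation of self $t$. In the LQ model its terminal value is $GX_T-h\mathbb E_tX_T-\mu_1X_t-\mu_2$, as in [8]. So (3.1) encodes the whole flow of adjoint equations. We say that $\mathfrak u$ *solves the flow of FBSDEs* if it satisfies the diagonal condition
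$$\langle\lambda_s,\Delta_s(u,v)\rangle\ge0\quad\text{for all }v\in U,\qquad q_s(du)\,ds\,d\mathbb P\text{-a.e.}\tag{D}$$

**Proposition 3.1.** *Let $\kappa^2=\kappa_{t,\varepsilon}^2=\varepsilon+\mathbb E_t\int_t^{t+\varepsilon}q_s[|\mathbf k_s|^2]ds$, and let*
$$\mathcal R=J(t;\mathfrak u^{t,\varepsilon,v})-J(t;\mathfrak u)-\mathbb E_t\int_t^{t+\varepsilon}q_s\big[\langle\lambda_t,\Delta_s(u,v_s(u))\rangle\big]ds.$$

*(a) If $v_s(u)=u+\theta(v'_s(u)-u)$ for a deviation $v'$ and $\theta\in[0,1]$, then $|\mathcal R|\le K_t\varepsilon(\kappa+\theta^2)$.*

*(b) Under (A4), $\mathcal R\ge-K_t\varepsilon\kappa$ for every deviation.*

*Proof.* Every deviation has the form in (a) with $\theta=1$. Let $X^\varepsilon,Y^\varepsilon_t$ correspond to the deviation, and put $\delta=X^\varepsilon-X$. Since $b,\sigma$ are affine in $u$,
$$\mathbb E_t\sup_s|\delta_s|^r\le K_t\theta^r\varepsilon^{r/2},\qquad r\ge2.$$
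Under (A4), the block $X^{\rm d}$ solves a closed equation in which only the drift is perturbed. Hence $\mathbb E_t\sup_s|\delta^{\rm d}_s|^r\le K_t\varepsilon^r$.

Write $\rho_s\phi=\phi(X^\varepsilon_s)-\phi(X_s)-\phi_x(X_s)\delta_s$. Itô's formula for $\delta\cdot\mathbf p$ gives $Y_t^\varepsilon-Y_t=I_1+I_2+I_3$, where
$$I_1=\mathbb E_t\int_t^{t+\varepsilon}q_s[\Delta_s(u,v_s(u))]\,ds,$$
$$I_2=\mathbb E_t\int_t^{t+\varepsilon}q_s\big[\Delta_s(X_s^\varepsilon,u,v_s(u))-\Delta_s(X_s,u,v_s(u))\big]ds,$$
$$I_3=\mathbb E_t\Big[\rho_Tg+\int_t^Tq_s[\rho_s\mathbf H_s(\cdot,u,u)]\,ds\Big].$$
By (A1), (3.2) and Hölder's inequality,
$$|I_1|\le K_t\sqrt\varepsilon\,\kappa,\qquad |I_2|\le K_t\varepsilon\kappa,\qquad |I_3|\le K_t\theta^2\varepsilon.$$
Since $\sqrt\varepsilon\le\kappa\le K_t$, we get $|Y^\varepsilon_t-Y_t|^2\le K_t\varepsilon\kappa$. Expanding $F$ by (A2) gives
$$|\mathcal R-\langle\lambda_t,I_3\rangle|\le K_t\varepsilon\kappa,\tag{3.3}$$
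which proves (a).

Suppose a real function $\phi$ is convex in $x^{\rm v}$ and has a $c$-Lipschitz gradient on the relevant ball. Moving first in $x^{\rm v}$ and then in $x^{\rm d}$ shows that $\rho_s\phi\ge-c|\delta^{\rm d}_s||\delta_s|$. Under (A4) this applies to $\langle\lambda_t,g\rangle$ and to $\langle\lambda_t,\mathbf H_s(\cdot,u,u)\rangle$. The constant $c$ is bounded by $1+|\mathbf k_s(u)|$ times a polynomial in $|X_t|,|X_s|,|X^\varepsilon_s|$. Therefore $\langle\lambda_t,I_3\rangle\ge-K_t\varepsilon^{3/2}$, and (b) follows. ∎

**Theorem 3.2.** *Every equilibrium satisfies (D). Under (A4), every mixed control satisfying (D) is an equilibrium.*

*Proof.* For every $t$, $\kappa_{t,\varepsilon}\to0$ a.s. We claim that, for almost every $t$,
$$\frac1\varepsilon\mathbb E_t\int_t^{t+\varepsilon}q_s\Big[\sup_{v\in U}|\langle\lambda_t-\lambda_s,\Delta_s(u,v)\rangle|\Big]ds\longrightarrow0\quad\text{a.s.}\tag{3.4}$$
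Let $m$ be the pathwise Hardy–Littlewood maximal function of $s\mapsto q_s[|\mathbf k_s|^2]^{1/2}$. Then $\mathbb E\int_0^T m_t^2dt<\infty$, so $m_t\in L^2(\mathbb P)$ for almost every $t$. The expression in (3.4) is at most
$$\mathbb E_t\Big[\sup_{t\le s\le t+\varepsilon}|\lambda_s-\lambda_t|\,\big(\sup_sK_s\big)(1+m_t)\Big].$$
Right-continuity of $\lambda$ and conditional dominated convergence prove the claim. Sufficiency now follows from Proposition 3.1(b).

For necessity, fix $a\in U$ and $\theta\in(0,1]$. Let $v_s(u)=u+\theta(a-u)$ where $\langle\lambda_s,\Delta_s(u,a)\rangle<0$, and $v_s(u)=u$ elsewhere. Put $e_s=q_s[\langle\lambda_s,\Delta_s(u,a)\rangle^-]$. Convexity, Proposition 3.1(a) and (3.4) bound the quotient in (2.4) from above by
$$-\frac\theta\varepsilon\,\mathbb E_t\int_t^{t+\varepsilon}e_s\,ds+K_t\theta^2+o(1).$$
Lebesgue's differentiation theorem and Fatou's lemma give $e_t\le K_t\theta$ a.s. for almost every $t$. Let $\theta\downarrow0$, and let $a$ run through a countable dense set. ∎

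**Remark 3.3.** If $\mathbf k$ does not contribute to (3.4), the maximal function is not needed. Then (D) and (A4) give (2.4) for *every* $t$. This is the case when $\sigma$ does not depend on $u$.

The next result replaces (A4) when the dynamics are nonlinear in all state variables.

**Proposition 3.4.** *Suppose that $F_y$, $b_x,\sigma_x,g_x,\ell_x$ and the Lipschitz constants in $x$ of the last four are bounded by $L'$. There is $\gamma=\gamma(L',T,n,d)$ with the following property. If $u\mapsto\langle\lambda,\ell(s,x,u)\rangle-\gamma|\sigma(s,x,u)|^2$ is convex for all $\lambda,s$ as in (A3), then (D) implies equilibrium.*

*Proof.* In this proof $C$ depends only on $L',T,n,d$. By (3.2), $|\mathbf p|\le C$ and $\mathbb E_s\int_s^Tq_r[|\mathbf k_r|]dr\le C$. Integrating by parts against the increasing process $\sup_{r\le s}|\delta_r|^2$, we obtain
$$|I_3|\le C\,\mathbb E_t\sup_s|\delta_s|^2\le C\,\mathbb E_t\int_t^{t+\varepsilon}q_s\big[|\sigma(s,X_s,v_s(u))-\sigma(s,X_s,u)|^2\big]ds+K_t\varepsilon^2 .$$
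Take $\gamma=L'C$. Since $\sigma$ is affine in $u$, the function
$$\psi(v)=\langle\lambda_s,\Delta_s(u,v)\rangle-\gamma|\sigma(s,X_s,v)-\sigma(s,X_s,u)|^2$$
is convex and vanishes at $u$. By (D), $\psi(v)\ge\theta^{-1}\psi(u+\theta(v-u))\ge-O(\theta)$. Hence $\psi\ge0$, and (3.3) and (3.4) give (2.4). ∎

## 4. Limits of Mixed Controls

A *weight* for $\mathfrak u$ is a progressively measurable $\mathbb H$-valued process $\mu$ that belongs to every $L^r(ds\,d\mathbb P)$, $r<\infty$. For a continuous map $\tau:U\to U$, define
$$\Gamma(\mathfrak u,\mu,\tau)=\mathbb E\int_0^Tq_s[\langle\mu_s,\Delta_s(u,\tau(u))\rangle]\,ds .$$

This quantity can be computed without the adjoint equation. Write $\delta\phi=\phi(s,X_s,\tau(u))-\phi(s,X_s,u)$. Let the $\mathbb H^n$-valued process $V$ solve
$$dV_s=q_s[b_xV_s+\delta b\otimes\mu_s]\,ds+\sum_j\int_U(\sigma^j_xV_s+\delta\sigma^j\otimes\mu_s)M^j(du,ds),\qquad V_0=0,\tag{4.1}$$
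with derivatives evaluated at $(s,X_s,u)$. Itô's formula for $\langle\mathbf p,V\rangle$ gives
$$\Gamma(\mathfrak u,\mu,\tau)=\mathbb E\Big[\langle g_x(X_T),V_T\rangle+\int_0^Tq_s\big[\langle\ell_x,V_s\rangle+\langle\mu_s,\delta\ell\rangle\big]ds\Big].\tag{4.2}$$

Consider mixed controls on one probability space, each with its own filtration. Write $\mathfrak u^N\to\mathfrak u$ if, for each $\varphi\in C(U)$, the processes $\int_0^\cdot q^N_s[\varphi]ds$ and $M^N(\varphi)$ converge to their counterparts for $\mathfrak u$, uniformly in time and in probability.

**Lemma 4.1.** *If $\mathfrak u^N\to\mathfrak u$, then $X^N\to X$ and $\xi^N\to\xi$, uniformly in time and in every $L^r$. Suppose also that weights $\mu^N$ are bounded in every $L^r(ds\,d\mathbb P)$ and converge in measure to a weight $\mu$ for $\mathfrak u$. Then*
$$\Gamma(\mathfrak u^N,\mu^N,\tau)\to\Gamma(\mathfrak u,\mu,\tau).$$
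*Furthermore, $X$ and $\xi$ are measurable functions of $(q,M)$, and $\Gamma$ depends only on $\tau$ and the law of $(q,M,\mu)$.*

*Proof.* *Step 1: integrals.* Let $Z^N,Z$ be progressively measurable in the respective filtrations, with values in $C(U;E)$ for a separable Hilbert space $E$. Assume that $Z^N\to Z$ in measure, with bounds in every $L^r(ds\,d\mathbb P)$.

For $h>0$, choose a finite partition of unity $(\varphi_k)$ subordinate to balls of radius $h$ with centers $a_k$. Put
$$\Pi_hZ_s(u)=\sum_k\varphi_k(u)\,\frac1h\int_{(i-1)h}^{ih}Z_r(a_k)\,dr,\qquad s\in[ih,(i+1)h),\ i\ge1,$$
and $\Pi_hZ=0$ on $[0,h)$. The operators $\Pi_h$ preserve adaptedness. They are contractions of $L^2(ds\,d\mathbb P;C(U;E))$ and converge strongly to the identity.

The integrals of $\Pi_hZ^N$ against $q^Nds$ and $M^N$ are finite sums, so they converge as $N\to\infty$. By Doob's inequality, replacing $Z^N$ with $\Pi_hZ^N$ causes a uniform $L^2$ error of at most
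$$C\big(\|Z^N-Z\|_2+\|Z-\Pi_hZ\|_2\big).$$
Hence the integrals of $Z^N$ converge to those of $Z$, uniformly in time. The Burkholder–Davis–Gundy inequality upgrades the convergence to every $L^r$.

*Step 2: coefficients.* Let $\phi$ be one of $b,\sigma,g,\ell$ or its $x$-derivative. Apply Lusin's theorem to the map $(s,w)\mapsto\phi(s,w,\cdot,\cdot)$, which takes values in the Polish space of continuous functions with locally uniform convergence. All $W^N$ have the same law. It follows that $\chi^N\to\chi$ in measure implies $\phi(s,W^N,\chi^N_s,\cdot)\to\phi(s,W,\chi_s,\cdot)$ in measure, uniformly on $U$.

*Step 3: equations.* By Steps 1 and 2, each Picard iterate for (2.2) converges as $N\to\infty$. The Picard scheme converges uniformly in $N$, and all moments are uniformly bounded. Hence $X^N\to X$, and then $\xi^N\to\xi$. The same argument applied to (4.1) gives $V^N\to V$, so we may pass to the limit in (4.2).

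These constructions exhibit $X,\xi$ as limits in probability of Borel functions of $(q,M)$, and $V$ as such a limit of Borel functions of $(q,M,\mu)$. This proves the last assertion. ∎

Let $\varepsilon_N=2^{-N}T$ and $t_i=i\varepsilon_N$. Write $[s]=t_i$ for $s\in[t_i,t_{i+1})$, and let $\mathbb D$ be the union of these grids. Fix a dense sequence $(\varphi_k)$ in $C(U)$ containing $1$. The *record* of a mixed control is
$$\Xi=\big(q_s(du)ds,\ (M(\varphi_k))_k,\ (Y_r)_{r\in\mathbb D}\big),$$
which takes values in a Polish product space. A *test variable at time $r\in\mathbb D$* is a continuous $[0,1]$-valued function of finitely many of the variables $\int_0^sq_{s'}[\varphi_k]ds'$, $M_s(\varphi_k)$ and $Y_s$, with $s\in\mathbb D$ and $s\le r$.

**Lemma 4.2.** *The records of all mixed controls form a tight family. Suppose that the records of $\mathfrak u^N$ converge in law along a subsequence, and let $(q,M,\bar Y)$ have the limit law. Let $\mathcal F^0_r$ be generated by its test variables at time $r$. Then $\mathfrak u=(q,M)$ is a mixed control in the usual augmentation of $(\mathcal F^0_r)$. Along the subsequence,*
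$$\Gamma\big(\mathfrak u^N,\eta^N\mathbf 1_{[r,r')}\lambda^N_{[\cdot]},\tau\big)\longrightarrow\Gamma\big(\mathfrak u,\eta\mathbf 1_{[r,r')}\lambda,\tau\big)\tag{4.3}$$
*for all $r<r'$ in $\mathbb D$, all test variables $\eta$ at time $r$, and all continuous $\tau$.*

*Proof.* The first component of the record lies in a compact set, and the second is tight by Kolmogorov's criterion. Let $\pi_m$ be the projection onto the first $m$ basis vectors of $\mathbb H$. For fixed $(s,w)$, the functions $g$ and $\ell$ map $\{|x|\le R\}\times U$ to compact sets. Dominated convergence and the moment bounds therefore give
$$\sup_{\mathfrak u}\mathbb E|Y_r-\pi_mY_r|^2\le\sup_{\mathfrak u}\mathbb E|\xi_r-\pi_m\xi_r|^2\longrightarrow0.$$
As $Y_r$ is bounded in $L^2$, it is tight.

By Skorokhod's theorem we may assume almost sure convergence. Give each copy the filtration generated by its record. By Lemma 4.1, this does not change the left side of (4.3).

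The martingale identities defining (2.1), multiplied by test variables, pass to the limit by uniform integrability. By path continuity they hold in the augmented filtration. Disintegrate the limit measure as $q_s(du)ds$ with $q$ progressively measurable, and extend $M$ to $C(U)$ by isometry. Then $\mathfrak u$ is a mixed control and $\mathfrak u^N\to\mathfrak u$.

Lemma 4.1 lets us pass to the limit in $\mathbb E[\eta^N(\xi^N_r-Y^N_r)]=0$. This gives $\bar Y_r=\mathbb E[\xi_r\mid\mathcal F^0_r]$.

Let $s^+$ be the first point of the $m$-th grid strictly after $s$. The process $Y^N$ is an $L^2$-bounded martingale minus the time integral of an $L^2$-bounded process. Orthogonality of martingale increments gives
$$\mathbb E\int_0^T|Y^N_{[s]}-Y^N_{s^+}|^2ds\le C\varepsilon_m,\qquad N\ge m.$$
We have $Y^N_{s^+}\to\bar Y_{s^+}$ in $L^2$ as $N\to\infty$. Reverse martingale convergence gives $\bar Y_{s^+}\to\mathbb E_s\xi_s=Y_s$ in $L^2$ as $m\to\infty$. Thus $Y^N_{[\cdot]}\to Y$ in $L^2(ds\,d\mathbb P)$.

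Apply Lusin's theorem to $w\mapsto F_y(\cdot,w,\cdot,y)$ for $y$ in a countable dense set, and use the Lipschitz bound in (A2). This yields $\lambda^N_{[\cdot]}\to\lambda$ in measure. Lemma 4.1 now gives (4.3). ∎

## 5. Existence of Equilibria

Let $\mathcal S_N$ be the set of Brownian controls that equal an $\mathcal F^W_{t_i}$-measurable variable on each $[t_i,t_{i+1})$. For $u,v\in\mathcal S_N$, put
$$\Gamma_N(u,v)=\mathbb E\int_0^T\langle\lambda_{[s]},\Delta_s(u_s,v_s)\rangle\,ds,$$
where $\lambda$ and $\Delta$ are those of $u$. The total gain available to the $2^N$ selves from unilateral deviations is
$$\operatorname{Reg}_N(u)=\sup_{v\in\mathcal S_N}\sum_i\mathbb E\big[J(t_i;u)-J(t_i;u^{t_i,\varepsilon_N,v})\big]\ge0 .$$

**Proposition 5.1.** *There are $u^N\in\mathcal S_N$ such that*
$$\liminf_{N\to\infty}\ \inf_{v\in\mathcal S_N}\Gamma_N(u^N,v)\ge0.\tag{5.1}$$

*Proof.* *Step 1: finitely many information sets.* Let $w_i=W_{t_{i+1}}-W_{t_i}$. Choose a Borel map $c:\mathbb R^d\to\mathbb R^d$ with finite range such that $\|c(w_i)-w_i\|_2\le4^{-N}$. Set $\mathcal G_i=\sigma(c(w_j),\,j<i)$.

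Let $\mathcal K\subset\mathcal S_N$ consist of the controls whose $i$-th value is $\mathcal G_i$-measurable. This is a finite product of copies of $U$. On $\mathcal K\times\mathcal K$, the function $\Gamma_N$ is continuous in $u$, by the standard stability estimates for (2.2) and (3.1). It is convex in $v$ and vanishes on the diagonal.

Ky Fan's inequality [1] states that, for such a function on a compact convex set, some $u$ satisfies $\Gamma_N(u,v)\ge0$ for all $v$. Call this control $u^N$. Changing one of its values on one atom shows that
$$\gamma_i(a):=\mathbb E\Big[\int_{t_i}^{t_{i+1}}\langle\lambda_{t_i},\Delta_s(u^N_s,a)\rangle\,ds\ \Big|\ \mathcal G_i\Big]\ge0\qquad\text{for all }a\in U.\tag{5.2}$$

*Step 2: resampling.* Let $v^N\in\mathcal S_N$ be arbitrary. Construct a Brownian motion $W'$ as follows. On each grid interval, draw its increment path from the conditional law of the increment path of $W$ given $c(w_i)$, using fresh independent randomness. Then:

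- the pairs of increment paths on different intervals are independent;
- $c(w_i')=c(w_i)$, so $u^N$ is the same function of $W'$ as of $W$;
- $\|w_i-w_i'\|_2\le2\cdot4^{-N}$;
- $\mathcal F^W_{t_i}$ and $W'$ are conditionally independent given $\mathcal G_i$.

Moreover, $W'$ is a Brownian motion in the filtration generated at time $t$ by $W'|_{[0,t]}$ and $W|_{[0,[t]]}$.

Regard $(u^N,v^N)$ as a pure control with values in $U\times U$, where the data depend only on the first coordinate. Call it $\mathfrak a^N$ when it is driven by $W$. Call it $\mathfrak a'^N$ when it is driven by $W'$ in the filtration just described. In both cases $v^N$ is the original function of $W$. Let $\tau(u,v)=(v,v)$. Then
$$\Gamma(\mathfrak a^N,\lambda_{[\cdot]},\tau)=\Gamma_N(u^N,v^N).$$
By uniqueness, $X',Y',\mathbf p',\mathbf k'$ are the same functions of $W'$ as $X,Y,\mathbf p,\mathbf k$ are of $W$. Conditional independence and (5.2) give
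$$\Gamma(\mathfrak a'^N,\lambda'_{[\cdot]},\tau)=\sum_i\mathbb E\,\gamma_i(v^N_{t_i})\ge0.\tag{5.3}$$

*Step 3: comparison.* The two controls have the same $q$. At the grid points, their martingales $M(\varphi)$ differ by at most $\|\varphi\|_\infty\sum_i|w_i-w'_i|$, which tends to zero in $L^2$. Between grid points, the additional error is controlled by the Brownian moduli of continuity.

Pass to a subsequence along which the pair of records converges in law, and use Skorokhod's theorem. The two controls then converge to the same mixed control. By Lemma 4.1, $\xi_r-\xi'_r\to0$ in $L^2$. For $r\in\mathbb D$ and large $N$, independence across intervals gives, on the original spaces,
$$Y_r-Y_r'=\mathbb E\big[\xi_r-\xi'_r\mid\mathcal F_r^W\vee\mathcal F_r^{W'}\big]\longrightarrow0\quad\text{in }L^2.$$
So the two records have the same limit law.

Apply (4.3) with $\eta=1$ and $[r,r')=[0,T)$. It shows that $\Gamma_N(u^N,v^N)$ has the same limit as (5.3), and this limit is nonnegative. The sequence $v^N$ was arbitrary, and the argument applies within any subsequence. This proves (5.1). ∎

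**Proposition 5.2.** *If $u^N\in\mathcal S_N$ satisfy (5.1), every limit given by Lemma 4.2 satisfies (D).*

*Proof.* Fix $a\in U$, a continuous $\varphi:U\to[0,1]$, times $r<r'$ in $\mathbb D$, and a test variable $\eta$ at time $r$. Put $\tau(u)=u+\varphi(u)(a-u)$. For large $N$, the control
$$v^N=u^N+\eta^N\mathbf 1_{[r,r')}\big(\tau(u^N)-u^N\big)$$
belongs to $\mathcal S_N$. By convexity, $\Gamma_N(u^N,v^N)$ is at most the left side of (4.3). Passing to the limit and using convexity again, we obtain
$$0\le\Gamma(\mathfrak u,\eta\mathbf 1_{[r,r')}\lambda,\tau)\le\mathbb E\Big[\eta\int_r^{r'}q_s\big[\varphi(u)\langle\lambda_s,\Delta_s(u,a)\rangle\big]ds\Big].$$

Thus the finite signed measure $\langle\lambda_s,\Delta_s(u,a)\rangle\,q_s(du)\,ds\,d\mathbb P$ is nonnegative on all sets $[r,r')\times A\times B$ with $A\in\mathcal F^0_r$ and $B$ Borel. These sets form a semiring. Up to null sets, they generate the product of the progressive and Borel $\sigma$-fields. Hence the density is nonnegative almost everywhere. Letting $a$ run through a countable dense set gives (D). ∎

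We can now state the main result.

**Theorem 5.3.** *Assume (A1)–(A3), with arbitrary $n,d,T$.*

*(i) The flow of FBSDEs has a solution in mixed controls.*

*If (A4) also holds, then:*

*(ii) An equilibrium exists, and the equilibria are exactly the solutions of the flow.*

*(iii) There are pure Brownian controls $u^N\in\mathcal S_N$ with $\operatorname{Reg}_N(u^N)\to0$.*

*(iv) Every sequence as in (iii) has a subsequence whose records converge in law. Every such limit defines an equilibrium, as in Lemma 4.2.*

*An equilibrium also exists if (A4) is replaced by the hypotheses of Proposition 3.4.*

*Proof.* Part (i) follows from Propositions 5.1 and 5.2 and Lemma 4.2. Part (ii) and the last assertion then follow from Theorem 3.2 and Proposition 3.4.

By (3.2), $\sum_i\mathbb E\kappa_{t_i,\varepsilon_N}^2\le C$. The Cauchy–Schwarz inequality gives
$$\sum_i\mathbb E[K_{t_i}\varepsilon_N\kappa_{t_i,\varepsilon_N}]\le C\sqrt{\varepsilon_N}.$$
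Summing Proposition 3.1(b) over the grid yields
$$\operatorname{Reg}_N(u)\le-\inf_v\Gamma_N(u,v)+C\sqrt{\varepsilon_N}.$$
So (iii) follows from Proposition 5.1.

Conversely, apply Proposition 3.1(a) to the deviation $u+\theta(v-u)$. By convexity,
$$-\operatorname{Reg}_N(u)\le\theta\,\Gamma_N(u,v)+C\theta^2+C\sqrt{\varepsilon_N}.$$
Let $N\to\infty$ and then $\theta\downarrow0$. This shows that $\operatorname{Reg}_N(u^N)\to0$ implies (5.1). Proposition 5.2 and Theorem 3.2 give (iv). ∎

**Remark 5.4.** Suppose that $\sigma$ does not depend on $u$ and that the convexity in (A3) is strict. Then (D) concentrates $q_s$ on the unique minimizer of a strictly convex function. In this case every equilibrium is pure, though possibly on an enlarged space.

## 6. Linear–Quadratic Control and Portfolio Selection

### 6.1. The linear–quadratic model

The model of [8] has dynamics
$$dX=(AX+B'u+b)\,ds+\sum_j(C^jX+D^ju+\sigma^j)\,dW^j .$$
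Its cost is (2.3) with $\mathbb H=\mathbb R\times\mathbb R^n$ and
$$g=\big(\tfrac12\langle Gx,x\rangle,\,x\big),\qquad \ell=\big(\tfrac12\langle Qx,x\rangle+\tfrac12\langle Ru,u\rangle,\,0\big),$$
$$F=y^0-\tfrac12\langle hy^1,y^1\rangle-\langle\mu_1x+\mu_2,y^1\rangle .$$

**Corollary 6.1.** *Let all time-dependent coefficients be bounded and progressively measurable in the Brownian filtration, with $Q,R,G\succeq0$. Restrict the control to a nonempty compact convex set. Then a mixed equilibrium exists for every dimension, every horizon, and all $h,\mu_1,\mu_2$. If $A$ is deterministic, (2.4) holds for every $t$.*

*Proof.* The first component of $F_y$ is $1$, so (A1)–(A4) hold with $x^{\rm v}=x$. If $A$ is deterministic, the component of $\mathbf p$ associated with $y^1$ solves a linear ordinary differential equation, and the corresponding component of $\mathbf k$ vanishes. The first component of $\lambda_t-\lambda_s$ is zero. Hence Remark 3.3 applies. ∎

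Compactness cannot simply be omitted. Take $U=\mathbb R$, $dX=u\,ds$, $X_0=T=1$, and
$$J=\tfrac12\mathbb E_t\int_t^1u_s^2ds-\tfrac12(\mathbb E_tX_1)^2.$$
The necessary condition of [9] reads $u_t=\mathbb E_tX_1$. It gives the contradiction $\mathbb EX_1=1+\mathbb EX_1$.

### 6.2. Incomplete markets and probability distortion

Let the proportions of wealth held in risky assets lie in a compact convex set $U$, and let
$$dX=X\big[(r+u'\beta)\,ds+u'\Sigma\,dW\big].$$
Here $r,\beta,\Sigma$ are any bounded processes, progressively measurable in the Brownian filtration. The matrix $\Sigma$ may have any rank. Taking $g=(x^2/2,x)$ and $\ell=0$, Theorem 5.3 gives a mixed equilibrium for
$$J=\tfrac12\operatorname{Var}_t(X_T)-(\mu_1X_t+\mu_2)\mathbb E_tX_T .$$

Next let $\zeta$ be an independent background risk, revealed only after $T$, with a compactly supported $C^1$ density. Put $\Psi(z)=\mathbb P(\zeta>z)$. Let $\mathsf U$ be a concave $C^1$ utility with $0<\mathsf U'\le C$. Let $\mathsf w\in C^2([0,1])$ be an increasing convex distortion. Up to a constant, the rank-dependent utility of $X_T+\zeta$ is
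$$-J(t)=\int_{\mathbb R}\big[\mathsf w(\mathbb P_t(X_T+\zeta>z))-\mathsf w(\Psi(z))\big]\,d\mathsf U(z).$$

**Corollary 6.2.** *In the market above, this criterion has a mixed equilibrium.*

*Proof.* Extend $\mathsf w$ to $\mathbb R$ with a Lipschitz derivative. Take $\mathbb H=\mathbb R\times L^2(d\mathsf U)$, $\ell=0$, and
$$g^1(x)=\Psi(\cdot-x)-\Psi,\qquad g^0(x)=\int\mathsf w'(\Psi)g^1(x)\,d\mathsf U,$$
$$F=-y^0-\int\big[\mathsf w(\Psi+y^1)-\mathsf w(\Psi)-\mathsf w'(\Psi)y^1\big]d\mathsf U .$$
Conditions (A1)–(A3) hold. Let $\mathcal Y$ consist of those $y$ for which $\Psi+y^1$ is nonincreasing with values in $[0,1]$. For such $y$,
$$\partial_x\langle F_y,g(x)\rangle=-\mathbb E\big[(\mathsf w'(\Psi+y^1)\,\mathsf U')(x+\zeta)\big].$$
This is nondecreasing in $x$, so (A4) holds. ∎

## 7. Risk Aversion and Randomization Cannot Be Dropped

In this section $T=2$, $d=1$ and $U=[-1,1]$. All states start from zero.

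### 7.1. Risk aversion

Let $\phi\in C^3(\mathbb R)$ have bounded second and third derivatives, and let $c\in\mathbb R$. Put $\psi(z)=-\max(-1,\min(1,z/3))$. Consider
$$dS=u\mathbf 1_{[0,1)}\,dW,\qquad dZ=3u\mathbf 1_{[1,2]}\,ds,$$
$$J(t)=(1-t)^+\,\mathbb E_t\phi(c+S_2+Z_2)+\tfrac12(t-1)^+\,\mathbb E_t\int_t^2|u_s-\psi(S_t)|^2ds .$$
The early selves choose risk, and the later selves try to undo its outcome.

**Theorem 7.1.** *This problem has a mixed equilibrium for every $c$ if and only if $\phi$ is convex.*

*Proof.* Take $g=(\phi(c+S+Z),0,0)$ and $\ell=(0,u^2/2,u)$, with $F$ affine in $y$. Then (A1)–(A3) hold. If $\phi$ is convex, (A4) holds with $x^{\rm v}=S$, and Theorem 5.3 applies.

Suppose now that $\phi''(c)<0$ and that an equilibrium exists. For $t>1$, condition (D) forces $q_t=\delta_{\psi(S_1)}$. Hence
$$\Theta:=c+S_2+Z_2=c+\operatorname{sgn}(S_1)(|S_1|-3)^+ .$$
Let $P_t=\mathbb E_t\phi''(\Theta)$. Let $k$ be the integrand against $M$ of the martingale $\mathbb E_t\phi'(\Theta)$.

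Use the deviation $v(u)=-1$ for $u\ge0$ and $v(u)=1$ for $u<0$. Put $e(u)=v(u)-u$, so that $1\le|e|\le2$. For $t+\varepsilon\le1$, the deviation adds $D=\int_t^{t+\varepsilon}\!\int e\,dM$ to $\Theta$. Taylor's formula and the right-continuity of $P$ give
$$\mathbb E_t[\phi(\Theta+D)-\phi(\Theta)]=\mathbb E_t\int_t^{t+\varepsilon}q_s\big[k_se+\tfrac12P_te^2\big]ds+o(\varepsilon).$$
For almost every $t<1$, Lebesgue's theorem applies in $L^1(\mathbb P)$. Passing to an almost surely convergent subsequence in (2.4), we get $q_t[k_te+\frac12P_te^2]\ge0$. Since $|e|\ge1$, the Cauchy–Schwarz inequality gives $q_t[k_t^2]\ge\frac14(P_t^-)^2$.

By Jensen's inequality, for $r<1$,
$$\tfrac14(1-r)(P_r^-)^2\le\mathbb E_r\int_r^1q_s[k_s^2]\,ds\le\operatorname{Var}_r\phi'(\Theta)\le C\,\mathbb E_r|\Theta-c|^2.\tag{7.1}$$
The event $\{|S_r|\le2\}$ has probability at least $3/4$. On this event, $|\Theta-c|\le|S_1-S_r|^2$. Therefore
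$$\mathbb E_r|\Theta-c|^2\le C(1-r)^2,\qquad |P_r-\phi''(c)|\le C(1-r)$$
there. This contradicts (7.1) for $r$ close to $1$. ∎

### 7.2. Randomization

Put $a(u)=(1+u)/2$ and consider
$$dA=a(u)\mathbf 1_{[0,1)}\,ds,\qquad dZ=u\mathbf 1_{[1,2]}\,ds,\qquad dS=u\mathbf 1_{[1,2]}\,dW .$$
Let
$$\mathcal D=\tfrac12\Big(1-S_2^2+\int_1^2Z_s^2ds\Big).$$
Define the continuous function $\psi(t,\alpha)=\alpha\sin(\pi(t-1)/\alpha)$ for $\alpha>0$, with $\psi=0$ otherwise. The cost is
$$J(t)=(1-t)^+\Big(\tfrac12\mathbb E_t\int_t^2a(u_s)^2ds-\mathbb E_t[A_2]\,\mathbb E_t[\mathcal D]\Big)-(t-1)^+\psi(t,A_t)\,\mathbb E_t[Z_2].$$

**Theorem 7.2.** *This problem satisfies (A1)–(A4), but has no pure equilibrium on any filtered probability space.*

*Proof.* Take
$$g=\big(0,A,\tfrac12(1-S^2),Z\big),\qquad \ell=\big(\tfrac12a(u)^2,0,\tfrac12Z^2,0\big),$$
$$F=(1-t)^+(y_1-y_2y_3)-(t-1)^+\psi(t,A)y_4.$$
The assumptions hold with $\mathcal Y=\{y_2\ge0\}$ and $x^{\rm v}=S$.

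For a pure control,
$$\mathbb E_1\mathcal D=\tfrac12\mathbb E_1\int_1^2(1-u_s^2+Z_s^2)\,ds\in(0,1).$$
Indeed, the integral could vanish only if $|u|=1$ almost everywhere and $Z\equiv0$, which is impossible.

Suppose that the control is an equilibrium. For $t<1$, condition (D) says that $a(u_t)$ minimizes $\frac12a^2-a\,\mathbb E_t\mathcal D$ over $[0,1]$. Hence $A_1=\int_0^1\mathbb E_t\mathcal D\,dt\in(0,1)$ and $\mathbb EA_1=\mathbb E\mathcal D$.

For $t>1$, condition (D) gives $u_t=\operatorname{sgn}\sin(\pi(t-1)/A_1)$ almost everywhere. Thus $0\le Z\le A_1$, and $\mathbb E_1\mathcal D\le A_1^2/2\le A_1/2$. Taking expectations gives $0<\mathbb EA_1\le\frac12\mathbb EA_1$, a contradiction. ∎

A mixed equilibrium is given by $q_t=\delta_{-1}$ before time $1$ and $q_t=\frac12(\delta_{-1}+\delta_1)$ afterwards. Then $A=Z=0$, and after time $1$ the process $S$ is a Brownian motion independent of $W$.

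## 8. Concluding Remarks

With compact convex actions and (A1)–(A3), the flow of FBSDEs is solvable on every horizon once public randomization is admitted. Under (A4), its solutions are the equilibria. Section 7 shows that an existence theorem of this generality must allow randomization and must exclude risk seeking in the directions of controlled noise.

Several questions remain. We have not addressed uniqueness, or shown that every mixed equilibrium is a limit of approximate Brownian equilibria. Outside the situation of Remark 3.3, we obtain the equilibrium inequality only at almost every time. For unbounded action sets, the example in Section 6.1 shows that a further condition is needed, and identifying the right coercivity assumption is a natural next step.
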